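\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}

\title{A SHORT PROOF OF KAWASAKI'S HAM-SANDWICH THEOREM\\ FOR NONLINEAR PROGRAMMING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawasaki deduced a ham-sandwich theorem for nonlinear programming from Borsuk-Ulam's
theorem. It concerns a hyperplane that cuts $n$ strictly convex bodies in $\R^n$ so that,
for each body, an objective function has the same oscillation (maximum minus minimum) on
the two pieces. This paper gives a short proof that does not use continuity of the
optimal-value functions. The proof applies to all non-empty compact convex sets, and it
eliminates the degenerate alternative in the original statement.
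\end{abstract}

\section{Introduction}

The only topological result used in this paper is Borsuk-Ulam's theorem \cite{Borsuk}:
\emph{if $g:S^n\to\R^n$ is continuous, then $g(\bm u)=g(-\bm u)$ for some
$\bm u\in S^n$.} In the usual proof of the ham-sandwich theorem, the points of $S^n$
label half-spaces, and $g$ records the volumes that a half-space cuts from $n$ given sets,
see e.g. Matou\v{s}ek \cite{Matousek}.

Kawasaki \cite{Kawasaki} replaced volume by the oscillation of an objective function.
His main result \cite[Theorem 3.1]{Kawasaki} is as follows. Let
$A_1,\dots,A_n\subset\R^n$ be compact, strictly convex sets with non-empty interiors.
Let $f_i:\R^n\times S^n\to\R$ be continuous functions with
$f_i(x,-\bm u)=-f_i(x,\bm u)$, and let $H_{\bm u}^\pm$ be the closed half-spaces defined
in (\ref{halfspaces}) below. Then there is $\bm u\in S^n$ such that, for every $i$, one of
the following holds.
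\begin{enumerate}
\item[(i)] The pieces $A_i\cap H_{\bm u}^+$ and $A_i\cap H_{\bm u}^-$ are non-empty, and
$f_i(\cdot,\bm u)$ has the same oscillation on them.
\item[(ii)] One piece is empty, and $f_i(\cdot,\bm u)$ is constant on $A_i$.
\end{enumerate}
The proof in \cite{Kawasaki} shows that the oscillation is continuous in $\bm u$. It does
so through the semi-continuity of the set-valued mapping
$\bm u\mapsto A_i\cap H_{\bm u}^+$, a stability theorem for optimal values, and a separate
estimate for shrinking pieces. The oscillation is then modified near a pole of $S^n$ to
exclude a trivial solution, and a second continuity proof treats the inner product without
strict convexity. The Japanese account \cite{KawasakiRIMS} sets out the same plan, and we
know of no other proof.

Our proof replaces these steps by one observation: \emph{the set of $\bm u$ for which the
positive piece has the strictly larger oscillation is open.} This is true for every compact
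convex set, even when the oscillation itself is discontinuous. As a result, neither strict
convexity nor interior points are needed, and (i) can always be achieved for all $i$.

The remaining ingredients are known. Applying Borsuk-Ulam's theorem to distance functions
is the standard proof of its set-cover version, the LSB theorem
\cite[Section 2.1]{Matousek}. Crabb \cite[Appendix A]{Crabb} proved the ham-sandwich
theorem for measures by using open sets of unbalanced hyperplanes, and Frick and Wellner
\cite{FrickWellner} derived ham-sandwich theorems from coverings of the sphere. The two
halves of the proof of our lemma are the elementary arguments behind Berge's maximum
theorem \cite{Berge}. None of these results is invoked below.

In Section 2, we set up the problem and prove the openness. In Section 3, we deduce the
main theorem. In Section 4, we recover the results of \cite{Kawasaki} on widths.
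We write $\langle\cdot,\cdot\rangle$ for the inner product of $\R^n$ and ${\rm co}\,A$ for
the convex hull of $A$.

\section{The Parametrized Programming Problem}

In this section, we define two optimal-value functions for each set and show that a strict
inequality between them survives small changes of the parameter.

For $\bm u=(u,u_{n+1})\in S^n\subset\R^n\times\R$ and $x\in\R^n$, put
$\ell(x,\bm u):=\langle u,x\rangle-u_{n+1}$ and
\begin{equation}\label{halfspaces}
 H_{\bm u}^+:=\{x\in\R^n\mid \ell(x,\bm u)\ge0\},\qquad
 H_{\bm u}^-:=\{x\in\R^n\mid \ell(x,\bm u)\le0\}.
\end{equation}
These two sets cover $\R^n$, and they are interchanged when $\bm u$ is replaced by
$-\bm u$.

For $i=1,\dots,n$, let $A_i\subset\R^n$ be non-empty, compact and convex, and let
$f_i:A_i\times S^n\to\R$ be continuous. Define
\begin{equation}\label{omega}
 \omega_i^\pm(\bm u):=\max\{f_i(x,\bm u)-f_i(y,\bm u)\mid x,y\in A_i\cap H_{\bm u}^\pm\},
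\end{equation}
with the convention $\max\emptyset=-\infty$. If the piece $A_i\cap H_{\bm u}^\pm$ is
non-empty, then $\omega_i^\pm(\bm u)\ge0$ is the oscillation of $f_i(\cdot,\bm u)$ on it.

\begin{lemma}\label{lem:open}
The set $U_i:=\{\bm u\in S^n\mid \omega_i^+(\bm u)>\omega_i^-(\bm u)\}$ is open in $S^n$.
\end{lemma}

\begin{proof}
We drop the index $i$. Let $\bm u\in U$, and choose $c\in\R$ with
$\omega^+(\bm u)>c>\omega^-(\bm u)$.

Some $a\in A$ satisfies $\ell(a,\bm u)>0$, since otherwise $A\cap H_{\bm u}^-=A$ and hence
$\omega^-(\bm u)\ge\omega^+(\bm u)$. Take $x,y\in A\cap H_{\bm u}^+$ attaining
$\omega^+(\bm u)$, and move both slightly toward $a$. The new points $x,y$ lie in $A$ by
convexity and satisfy
\[
 \ell(x,\bm u)>0,\qquad \ell(y,\bm u)>0,\qquad f(x,\bm u)-f(y,\bm u)>c.
\]
These strict inequalities persist when $\bm u$ is replaced by a nearby $\bm v$. Hence
$\omega^+(\bm v)>c$ for all $\bm v$ near $\bm u$.

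On the other hand, $\{\bm v\in S^n\mid\omega^-(\bm v)\ge c\}$ is closed, because it is the
projection of the compact set
\[
 \{(z,w,\bm v)\in A\times A\times S^n\mid
 \ell(z,\bm v)\le0,\ \ell(w,\bm v)\le0,\ f(z,\bm v)-f(w,\bm v)\ge c\}.
\]
It does not contain $\bm u$. Therefore $\omega^+(\bm v)>c>\omega^-(\bm v)$ for all $\bm v$
near $\bm u$.
\end{proof}

\section{Balancing the Optimal-Value Functions}

In this section, we prove the main theorem. We begin with an example, not needed for the
proof, which shows that the functions $\omega_i^\pm$ can be discontinuous in our setting.

\begin{example}\label{ex:square}
Let $n=2$, $A=[0,1]^2$ and $f(x,\bm u)=u_2x_1-u_1x_2$. For $t\ge0$, let $\bm u^t$ be the
unit vector in the direction $(t,1,1+t)$. The piece $A\cap H_{\bm u^t}^+$ is the single
point $(1,1)$ for $t>0$, and it is the top edge of $A$ for $t=0$. So
$\omega^+(\bm u^t)=0$ for $t>0$, whereas $\omega^+(\bm u^0)=1/\sqrt2$. No empty piece
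occurs here, so the jump does not come from our convention.
\end{example}

We therefore apply Borsuk-Ulam's theorem to the distances from the complements of the
sets $U_i$.

\begin{theorem}\label{thm:main}
For $i=1,\dots,n$, let $A_i\subset\R^n$ be a non-empty compact convex set, and let
$f_i:A_i\times S^n\to\R$ be a continuous function with $f_i(x,-\bm u)=-f_i(x,\bm u)$.
Then there is $\bm u\in S^n$ such that, for every $i$, the sets $A_i\cap H_{\bm u}^+$ and
$A_i\cap H_{\bm u}^-$ are non-empty and
\begin{equation}\label{balance}
 \max_{x\in A_i\cap H_{\bm u}^+}f_i(x,\bm u)-\min_{x\in A_i\cap H_{\bm u}^+}f_i(x,\bm u)
 =\max_{x\in A_i\cap H_{\bm u}^-}f_i(x,\bm u)-\min_{x\in A_i\cap H_{\bm u}^-}f_i(x,\bm u).
\end{equation}
\end{theorem}

\begin{proof}
Changing the sign of a function does not change its oscillation, so
$\omega_i^\pm(-\bm u)=\omega_i^\mp(\bm u)$. Hence $U_i$ contains no pair of antipodal
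points. Its complement $C_i:=S^n\setminus U_i$ is thus non-empty, and it is closed by
Lemma \ref{lem:open}. By Borsuk-Ulam's theorem, there is $\bm u\in S^n$ with
\[
 {\rm dist}(\bm u,C_i)={\rm dist}(-\bm u,C_i)\qquad(i=1,\dots,n).
\]
For each $i$, one of $\pm\bm u$ lies in $C_i$. So both distances are $0$, and both points
lie in $C_i$. This means $\omega_i^+(\bm u)=\omega_i^-(\bm u)$. Since the two pieces cover
$A_i$, this common value is not $-\infty$. Hence both pieces are non-empty, and
(\ref{balance}) holds.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 3.1]{Kawasaki}, with alternative (i) for
every $i$. The solution is automatically non-trivial: $u\ne0$, because one of
$H_{\bm u}^\pm$ is empty when $u=0$. Taking $f_i(x,\bm u)=\langle u,Q_ix\rangle$ gives
\cite[Theorem 3.2]{Kawasaki}, now for arbitrary $n\times n$ matrices $Q_i$, singular or not.

The convexity assumption cannot simply be deleted.

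\begin{example}\label{ex:nonconvex}
Let $n=1$, $A=\{0,1,3\}$ and $f(x,\bm u)=u_1x$. If both pieces are non-empty, then
$u_1\ne0$ and the cut point $u_2/u_1$ lies in $[0,3]$. As the cut point runs from $0$ to
$3$, the diameters of the left and right pieces are successively $(0,3)$, $(0,2)$, $(1,2)$,
$(1,0)$ and $(3,0)$. The oscillations are $|u_1|$ times these numbers, so they never agree.
\end{example}

\section{Special Case of the Inner Product}

In this section, we take $f_i(x,\bm u)=\langle u,x\rangle$. For a non-empty compact set
$X\subset\R^n$, put
\[
 \delta^*(u\mid X):=\max_{x\in X}\langle u,x\rangle,\qquad
 \delta_*(u\mid X):=\min_{x\in X}\langle u,x\rangle.
\]
The next statement contains \cite[Theorems 4.1 and 4.2]{Kawasaki}, where each
${\rm co}\,A_i$ is assumed to have an interior point.

\begin{theorem}\label{thm:width}
Let $A_1,\dots,A_n\subset\R^n$ be non-empty compact sets, and put $K_i:={\rm co}\,A_i$.
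Then there is $\bm u\in S^n$ such that, for every $i$, the sets $A_i\cap H_{\bm u}^+$ and
$A_i\cap H_{\bm u}^-$ are non-empty and
\begin{equation}\label{width}
 \delta^*(u\mid K_i\cap H_{\bm u}^+)-\delta_*(u\mid K_i\cap H_{\bm u}^+)
 =\delta^*(u\mid K_i\cap H_{\bm u}^-)-\delta_*(u\mid K_i\cap H_{\bm u}^-).
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} to the compact convex sets $K_i$. Each of $H_{\bm u}^\pm$
meets $K_i$, and its complement is convex, so it also meets $A_i$.
\end{proof}

A reader interested only in this case can bypass Lemma \ref{lem:open} by a routine argument
with support functions. The functions
\[
 g_i(\bm u):=\tfrac12\bigl(\delta^*(u\mid A_i)+\delta_*(u\mid A_i)\bigr)-u_{n+1}
 \qquad(i=1,\dots,n)
\]
are continuous and odd on $S^n$, so they have a common zero $\bm u$ by Borsuk-Ulam's
theorem. Then $u_{n+1}$ is the midpoint of the interval
$\{\langle u,x\rangle\mid x\in K_i\}$. The endpoints of this interval are attained on
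$A_i$, so both $A_i\cap H_{\bm u}^\pm$ are non-empty, and each side of (\ref{width}) equals
half of its length.

\end{document}
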